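# Tight Mistake Bounds for the Synapse Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The response of a dynamic synapse to a spike train is governed by time constants and thresholds for facilitation and depression. Maass and Zador stated a Synapse Convergence Theorem for their model of such a synapse. If every parameter has a finite range and every spike train has 3 spikes, then an on-line rule finds parameters that produce prescribed release patterns whenever such parameters exist.

We determine how far this theorem can be improved. We count mistakes in the worst case, against a teacher who sees the current parameters, and we let the learner use arbitrary real parameter values. Suppose the prescribed patterns come from a synapse with $N$ allowed values per parameter. For the worst choice of these values, the optimal number of mistakes is $\Theta(\log N)$ for trains with at most 3 spikes, $\Theta(N\log N)$ for at most 4 spikes, and $\Theta(N^2)$ for every larger number of spikes. A simple memoryless rule attains the last bound. Without a finite range, for trains within $T$ time steps, the optimum is $\Theta(\log T)$ for 3 spikes, $\Omega(\sqrt T)$ for 4 spikes, and $2^{\Theta(T)}$ for unrestricted trains. The last two lower bounds hold even if the learning synapse has arbitrarily many internal variables.

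## 1 Introduction

Whether a spike releases a vesicle depends on the recent history of the synapse, through facilitation and depression [Zucker, 1989]. A learning rule for these processes faces two difficulties that do not arise for a perceptron. Time constants act nonlinearly, and an unwanted release can be blamed either on too much facilitation or on too little depression.

Theorem 3.1 of [Maass and Zador, 1997] asserts that a convergent on-line rule nevertheless exists for trains with 3 spikes and finite parameter ranges. That paper gives neither the rule nor a bound on the number of adjustments. The journal article [Maass and Zador, 1999] uses a different formula for the release probability, and we know of no later extension of the theorem. The VC dimension of the related integrate-and-fire neuron was studied in [Zador and Pearlmutter, 1996].

Our setting is on-line learning from counterexamples [Angluin, 1988, Littlestone, 1988]. The closest geometric results are those of [Maass and Turán, 1994]: halfplanes over a grid can be learned with logarithmically many mistakes, while intersections of two halfplanes require polynomially many. The problem of assigning blame also arises for rectangles [Chen and Maass, 1994]. General mistake bounds in terms of combinatorial dimensions are given in [Hanneke et al., 2021]. Our lower bounds follow the adversary method of [Angluin, 1990], in which every hypothesis meets a counterexample that excludes few targets. The main work is to construct spike trains with this property.

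We use the model of [Maass and Zador, 1997]. A synapse has decay factors $c,v\in(0,1)$ and thresholds $\Theta_C,\Theta_V\ge0$. It maps a spike train $t_1<\dots<t_k$ in $\{1,\dots,T\}$ to a pattern $p\in\{R,F\}^k$ of releases and failures. At spike $j$ its facilitation and depression variables are

$$C=1+\sum_{i<j}c^{\,t_j-t_i},\qquad V=\sum_{i<j,\ p_i=R}v^{\,t_j-t_i-1}.\tag{1}$$

A *stochastic* synapse releases with probability $\sigma(\alpha(C-\Theta_C))\cdot\sigma(\beta(\Theta_V-V))$, where $\sigma:\mathbb R\to[0,1]$ is nondecreasing and $\alpha,\beta\ge0$. A *deterministic* synapse releases exactly when it passes both the *$C$-test* $C\ge\Theta_C$ and the *$V$-test* $V\le\Theta_V$. In both cases the release probability is $\varphi(C)\psi(V)$, where $\varphi$ is nondecreasing, $\psi$ is nonincreasing, and both take values in $[0,1]$. In the *extended model* there are finitely many variables of each kind, with individual decay factors, and the release probability is $\max_i\varphi_i(C^{(i)})\cdot\prod_j\psi_j(V^{(j)})$.

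An *example* is a spike train together with a prescribed pattern $p$. Through (1) it defines two tests at each spike. A deterministic synapse reproduces $p$ if and only if the spikes at which it passes both tests are those with $p_j=R$. We then call it *consistent* with the example.

The learner knows $T$, a bound $K$ on the number of spikes, and a set $W$ of deterministic synapses, the *candidates*. In each round the learner sets the parameters of its own synapse, which may be stochastic and need not belong to $W$. The teacher sees these parameters and presents an example. A *mistake* occurs if the response differs from the prescribed pattern. At least one candidate must be consistent with all examples presented. The learner's memory and computation are unrestricted, and we ask for the optimal worst-case expected number of mistakes.

We write $M_K(N)$ for the supremum of this number over all $T$ and all $W$ obtained by allowing at most $N\ge2$ values for each of the four parameters. We write $M_K^*(T)$ for its value when $W$ contains all deterministic synapses. Our results are as follows.

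| Spikes per train | $M_K(N)$ | $M^*_K(T)$, for large $T\ge K$ |
|---|---|---|
| $K=2,3$ | $\Theta(\log N)$ | $\Theta(\log T)$ |
| $K=4$ | $\Theta(N\log N)$ | $T^{\Theta(1)}$, and $\Omega(\sqrt T)$ |
| $K\ge5$ | $\Theta(N^2)$ | $(eT/K)^{\Theta(K)}$ |

All implied constants are absolute, and all upper bounds are attained with deterministic synapses.

## 2 A Convergence Theorem for Spike Trains of Any Length

List the allowed values of $c$ and $\Theta_C$ in decreasing order, and those of $v$ and $\Theta_V$ in increasing order. To *advance* a parameter is to move it to the next value on its list. After a mistake, consider the first spike that was handled wrongly.

1. If it failed and $C<\Theta_C$, advance $\Theta_C$.
2. If it failed and $C\ge\Theta_C$, advance $\Theta_V$.
3. If it released, advance $v$.

If $v$ or $\Theta_V$ would leave its list, return both to their first values and advance $c$ instead. If $c$ or $\Theta_C$ would leave its list, return all four parameters to their first values. We call this a *restart*. The rule stores nothing but the four parameters.

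**Theorem 2.1** *Let each parameter have at most $N$ allowed values. Present any sequence of examples, with any numbers of spikes, that are all consistent with one allowed setting. From any allowed initial setting, a deterministic synapse that follows this rule makes at most $4N^2$ mistakes.*

*Proof.* Up to and including the next restart, rule 1 is applied at most $N$ times, and rules 2 and 3 at most $2N-1$ times for each value of $c$. This gives at most $2N^2$ mistakes. It therefore suffices to exclude a second restart.

Let $(c^*,\Theta_C^*,v^*,\Theta_V^*)$ be a consistent allowed setting. After a restart we have

$$c\ge c^*,\qquad \Theta_C\ge\Theta_C^*,\qquad\text{and if }c=c^*\text{ then }v\le v^*,\ \Theta_V\le\Theta_V^*.\tag{2}$$

We show that every adjustment preserves (2) and causes no restart. At the first wrong spike the earlier releases were the prescribed ones. Hence both synapses evaluate the same nondecreasing functions $C(\cdot)$ and $V(\cdot)$ of their decay factors.

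Under rule 1 we have $\Theta_C^*\le C(c^*)\le C(c)<\Theta_C$, so $\Theta_C$ can be advanced without passing $\Theta^*_C$. If $c>c^*$, rules 2 and 3 preserve (2), because $v$ and $\Theta_V$ are reset whenever $c$ is advanced.

Now let $c=c^*$. Under rule 2 we have $\Theta_V<V(v)\le V(v^*)\le\Theta_V^*$. Under rule 3 we have $C(c^*)\ge\Theta_C\ge\Theta_C^*$, so the prescribed failure is due to depression. Thus $V(v^*)>\Theta_V^*\ge\Theta_V\ge V(v)$, and $v<v^*$. In both cases the parameter to be advanced lies strictly below its starred value. ■

## 3 Faster Learning for Short Spike Trains

For short trains one can do better by keeping track of the candidates and using parameter values outside the allowed ranges.

**Theorem 3.1** *For $K\le3$, every finite set $W$ of candidates can be learned with $O(1+\log|W|)$ mistakes. Moreover $M_2(N)$ and $M_3(N)$ are $\Theta(\log N)$, and $M_4(N)=O(N\log N)$.*

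We need some elementary facts about sums of exponentials.

**Lemma 3.2**

*(a) If $f\ne g$ are each a sum of at most two terms $e^{-\lambda s}$ with $s\ge0$, then $f-g$ has at most one zero in $\lambda>0$, counted with multiplicity.*

*(b) Let $f(\lambda)=\sum_{i=1}^re^{-\lambda s_i}$ and fix $\lambda>0$. The differentials of $f(\lambda),f'(\lambda),\dots,f^{(k)}(\lambda)$ with respect to $s$ span the same space as the forms $\sum_is_i^je^{-\lambda s_i}ds_i$, $0\le j\le k$. If the $s_i$ are distinct, then $f(\lambda),\dots,f^{(r-1)}(\lambda)$ are local coordinates for $s$.*

*(c) Let $r=2$, $0<s_1<s_2$ and $\xi>0$. An arbitrarily small change of $s_1,s_2$ lowers $f$ on $(0,\xi)$ and raises it on $(\xi,\infty)$. Another such change has the opposite effect.*

*Proof.* (a) Let the exponents be $a\le b$ and $a'\le b'$, with $\infty$ for a missing term. If these pairs are comparable coordinatewise, there is no positive zero. Otherwise we may assume $a<a'\le b'<b$. By Descartes' rule for exponential sums [Pólya and Szegő, 1976, Part V], the number of real zeros, with multiplicity, is at most the number of sign changes among the coefficients ordered by exponent. If $b=\infty$ there is one sign change. If $b<\infty$ there are two, and $\lambda=0$ is a zero.

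(b) The derivative of $(-s)^ke^{-\lambda s}$ in $s$ is $e^{-\lambda s}$ times a polynomial of degree exactly $k$. The last claim follows from the Vandermonde determinant.

(c) By (b) we can change $f'(\xi)$ in either direction while keeping $f(\xi)$ fixed. By (a) the difference has no other positive zero. ■

*Proof of Theorem 3.1.* Let $U\subseteq W$, and consider the finitely many tests that occur in examples consistent with some member of $U$. They form two families, the $C$-tests and the $V$-tests. We call a family

- *nested* if the sets of tests passed by the members of $U$ form a chain under inclusion;
- *simple* if all members pass all its tests, or if its sums in (1) have at most two terms, not counting the leading 1 in $C$.

Suppose one family is nested and the other is simple. Call a member of $U$ *live* if it is consistent with all examples so far. We choose a synapse for which every mistake eliminates at least $1/8$ of the $n$ live candidates.

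For the nested family, order the live candidates by increasing set of passed tests, and copy the decay factor and threshold of the one in position $\lceil n/8\rceil$. Any test that this pair passes is passed by at least $7n/8$ live candidates. Any test that it fails is failed by at least $n/8$.

For the simple family we find a pair $(u,\Theta)$ that agrees with every test outcome shared by more than $3n/4$ live candidates. This is trivial if all members pass all tests. Otherwise we adapt the classical centerpoint argument [Rado, 1946]. Each required outcome is an upper bound $f(u)$ or a lower bound $g(u)$ on $\Theta$, and the bounds of exactly one of these two kinds are strict. So a suitable $\Theta$ exists if and only if $g(u)<f(u)$ for all pairs of bounds. It can be taken nonnegative, since $C\ge1$ and all candidates pass the test $0\le\Theta_V$.

By Lemma 3.2(a), each inequality $g(u)<f(u)$ defines a subinterval of $(0,1)$. Any two of these intervals involve at most four required outcomes. Some live candidate satisfies all four, and its decay factor lies in both intervals. Finitely many pairwise intersecting intervals have a common point, which gives the required pair. Every test outcome of this pair is shared by at least $n/4$ live candidates.

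Now suppose the resulting synapse makes a mistake. If no member of $U$ is consistent with the example, all are eliminated. Otherwise consider the first wrong spike. After a wrong failure, one of its tests is failed by at least $n/8$ live candidates. After a wrong release, both tests are passed by at least $n/4-n/8$ live candidates. In either case these candidates are eliminated. Hence we make at most $1+\log_{8/7}|U|$ mistakes while $U$ has live members.

We partition $W$ into such classes $U$ and try them in turn. If $\Theta_C\le1$, all $C$-tests are passed. If $\Theta_C>1$, the first spike always fails, so the $V$-tests have at most $K-2$ terms.

For $K\le3$ two classes suffice. On $\{\Theta_C\le1\}$ the $C$-tests are nested and the $V$-tests are simple. On $\{\Theta_C>1\}$ the $C$-tests are simple. The nontrivial $V$-tests have the form $v^a\le\Theta_V$, and they are nested because each candidate passes them from some exponent $a$ onwards, or not at all.

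For $K=4$ we use at most $2N$ classes. Split $\{\Theta_C\le1\}$ by the value of $v$, so that the $V$-tests are nested and the $C$-tests simple. Split $\{\Theta_C>1\}$ by the value of $c$, so that the $C$-tests are nested and the $V$-tests simple. Since $|W|\le N^4$, the upper bounds follow.

For the lower bound take $c=1/2$, $\Theta_V=1$ and $\Theta_C=1+2^{-i}$, $1\le i\le N$. Two spikes at distance $I$ yield $FR$ if $I\le i$ and $FF$ otherwise. The teacher bisects the live candidates, and prescribes whichever pattern the learner produces with probability at most $1/2$. This can be repeated $\lfloor\log_2N\rfloor$ times, with $T=N+1$. ■

## 4 Lower Bounds for 4 and 5 Spikes

The factor $N$ that appeared with the fourth spike is unavoidable. With a fifth spike, the rule of Section 2 becomes optimal up to a constant factor among all algorithms.

**Theorem 4.1** *Let $N\ge2$ and $K\in\{4,5\}$. There are ranges of at most $N$ values per parameter, and a window $T$, for which a teacher using trains with $K$ spikes can force a mistake with probability at least $1/3$ in each of*

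$$\lfloor N\log_2N\rfloor\ \text{ rounds if }K=4,\qquad N^2-1\ \text{ rounds if }K=5.$$

*Hence $M_4(N)=\Theta(N\log N)$, and $M_K(N)=\Theta(N^2)$ for all $K\ge5$.*

Write $c=e^{-\lambda}$ and $v=e^{-\mu}$. We describe a train by its *lags* $s_1<\dots<s_{K-1}$, the distances from the last spike back to the earlier ones. We allow real lags until the last part of the construction. All prescribed patterns will consist of $FR^{K-2}$ followed by one more letter, the *label*. At the last spike we then have $C=1+P_s(\lambda)$ and $vV=Q_s(\mu)$, where

$$P_s(\lambda)=\sum_{i=1}^{K-1}e^{-\lambda s_i},\qquad Q_s(\mu)=\sum_{i=1}^{K-2}e^{-\mu s_i}.$$

We say that a triple $(x,y,z)$ of trains with labels $R,R,F$ *traps* $(\lambda,\mu)$ if $P_z(\lambda)\ge P_x(\lambda)$ and $Q_z(\mu)\le Q_y(\mu)$.

**Lemma 4.2** *A synapse whose rates $(\lambda,\mu)$ are trapped errs with probability at least $1/3$ on one of the three examples, whatever its other parameters.*

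*Proof.* Let $q(s)=\varphi(1+P_s(\lambda))\,\psi(Q_s(\mu)/v)$. The three error probabilities are at least $1-q(x)$, $1-q(y)$ and $q(z)$. Monotonicity gives $q(z)\ge q(x)q(y)$. So if the first two error probabilities are below $1/3$, the third exceeds $4/9$. ■

We will place the thresholds of the candidates on the graphs of two functions $P_a$ and $Q_b$. The teacher will then choose a train $z$ for which $P_z$ touches $P_a$ from below exactly at the learner's rate $\lambda$. This uses two of the $K-1$ lags. With one further lag we can make $Q_z$ cross $Q_b$ at $\mu$, and with two we can make it touch $Q_b$.

Put $\lambda_0=\ln2$ and $\mu_0=\frac12\ln12$. Let $s^0=(2,4,5)$ if $K=4$, and $s^0=(2,4,6,7)$ if $K=5$. In the next lemma and its proof, $P$ and its derivatives are evaluated at $\lambda_0$, and $Q$ and its derivatives at $\mu_0$.

**Lemma 4.3** *Arbitrarily close to $s^0$ there are trains $a,b$, together with one train $z$ if $K=5$ or two trains $z=z_\pm$ if $K=4$, with the following properties.*

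*(i) $P_z=P_a$, $P_z'=P_a'$ and $P_z''<P_a''$.*

*(ii) $Q_z=Q_b$. If $K=5$, then $Q_z'=Q_b'$ and $Q_z''>Q_b''$. If $K=4$, then $Q_{z_-}'<Q_b'<Q_{z_+}'$.*

*(iii) $P_b>P_a$ and $Q_a<Q_b$.*

*(iv) The functions $(P,P',Q,Q')$ if $K=5$, or $(P,P',Q)$ if $K=4$, are local coordinates at $z$.*

*Proof.* Put $\omega_i=2^{-s_i}ds_i$. By Lemma 3.2(b), the differentials of $P,P',\dots$ correspond to the forms $\sum_is_i^j\omega_i$, and those of $Q,Q',\dots$ to the forms $\sum_{i\le K-2}3^{-s_i/2}s_i^j\omega_i$.

Let $K=5$ and take $z=s^0$. If $dQ=dQ'=0$, then $(\omega_1,\omega_2,\omega_3)=t(1,-6,9)$ for some $t$. If also $dP=dP'=0$, then $0=\sum(7-s_i)\omega_i=-4t$, and hence $\omega=0$. This proves (iv).

The equations $dP=dP'=dP''=0$ force $\omega=t(-3,10,-15,8)$, and then $\sum_{i\le3}3^{-s_i/2}\omega_i=-4t/9$. So $(P,P',P'',Q)$ are local coordinates too. We obtain $a$ from $z$ by raising $P''$ and lowering $Q$, with $P,P'$ fixed. Finally $(Q,Q',Q'',P)$ are local coordinates, since the first three are coordinates for $s_1,s_2,s_3$. We obtain $b$ from $z$ by lowering $Q''$ and raising $P$, with $Q,Q'$ fixed.

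Let $K=4$. Since $(P,P',P'')$ are local coordinates, there is a regular curve $s(t)$ with $s(0)=s^0$ on which $P,P'$ are constant and $P''$ strictly increases. Its tangent at $0$ has $\omega$ proportional to $(1,-3,2)$, so $ds$ is proportional to $(1,-12,16)$.

We claim that $Q_{s(t)}$ has a nondegenerate local maximum at $t=0$. Let $h(u)$ be the antiderivative of $(5-u)2^{-u}$ that is a linear combination of $2^{-u}$ and $u2^{-u}$. Then $\sum h(s_i)$ is constant on the curve, so it suffices to consider

$$G(s)=\frac{Q_s}{\mu_0}+\frac19\sum_{i=1}^3h(s_i).$$

The gradient of $G$ at $s^0$ is $\left(-\frac1{12}+\frac19\cdot\frac34,\ -\frac1{144}+\frac19\cdot\frac1{16},\ 0\right)=0$. With $\delta=\mu_0-\lambda_0=\frac12\ln3<1$, its Hessian is diagonal with entries $(\delta-\frac13)/12$, $(\delta-1)/144$ and $-1/288$. Its value on the tangent vector is

$$\frac{\delta-1/3}{12}+(\delta-1)-\frac89<0,$$

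which proves the claim.

Choose small $t_1<0<t_2<t_3$ with $Q_{s(t_1)}=Q_{s(t_2)}$, and put $a=s(t_3)$. The derivative of $Q_{s(t)}$ in $t$ is nonzero at $t_1$ and $t_2$, so (iv) holds at both points. The values of $Q'$ at these two points differ, because $(Q,Q')$ are local coordinates for $(s_1,s_2)$ and $s_1(t)$ is strictly monotone. Call the points $z_-,z_+$ in increasing order of $Q'$.

Choose the first two lags of $b$ to give the same $Q$ as $z_\pm$ and an intermediate $Q'$. Let its third lag be $5-\varepsilon$. For any fixed small $\varepsilon>0$ we have $P_b>P_a$ once the $t_i$ are small enough. Also $Q_a<Q_{s(t_2)}=Q_b$. ■

*Proof of Theorem 4.1.* **The candidates.** Up to translation, the train $s^0$ consists of the first $K$ of the times $0,1,3,5,7$. At the rate $\lambda_0$, the successive values of $C-1$ are

$$0,\quad \tfrac12,\quad \tfrac38,\quad \tfrac{11}{32},\quad \tfrac{43}{128}.$$

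They strictly decrease from the second spike on. Along the pattern $FRR\ldots$, the values of $V$ strictly increase from the second spike on. So if both thresholds equal the values at spike $K$, the response begins with $FR^{K-2}$, and all comparisons before spike $K$ are strict. The same holds for all nearby trains and parameters. We make all further choices within this neighborhood.

Fix trains as in Lemma 4.3. Let $w(\lambda,\mu)$ be the deterministic synapse with rates $\lambda,\mu$ and with $\Theta_C=1+P_a(\lambda)$ and $v\Theta_V=Q_b(\mu)$. It gives a train $x$ the label $R$ exactly when $P_x(\lambda)\ge P_a(\lambda)$ and $Q_x(\mu)\le Q_b(\mu)$.

**Traps near $(\lambda_0,\mu_0)$.** By (iv) and the implicit function theorem, there is a compact rectangle $J\times J'$ around $(\lambda_0,\mu_0)$ on which each $z$ extends to a continuous family $z(\lambda,\mu)$ that satisfies the equalities in (i) and (ii) at $(\lambda,\mu)$. Shrink the rectangle until the strict inequalities in (i)–(iii) hold throughout $J$ and $J'$, for all trains in these families. Then $(a,b,z(\lambda,\mu))$ traps $(\lambda,\mu)$. Moreover, for $z=z(\lambda,\mu)$:

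- $P_z<P_a$ on $J\setminus\{\lambda\}$;
- if $K=5$, then $Q_z>Q_b$ on $J'\setminus\{\mu\}$;
- if $K=4$, then within $J'$ we have $Q_{z_+}>Q_b$ to the right of $\mu$, and $Q_{z_-}>Q_b$ to the left of $\mu$.

**Traps for all other rates.** Obtain $a^*$ by shortening all lags of $a$ by an $\varepsilon>0$ so small that $Q_{a^*}(\mu_0)<Q_b(\mu_0)$. By Lemma 3.2(c), we can change the first two lags of $a$ by less than $\varepsilon$ to get a train $x$ for which $P_x-P_a$ passes from negative to positive strictly between $\lambda_0$ and $\max J$. Since $Q_x\le Q_{a^*}$ everywhere, $(a,a^*,x)$ traps all pairs with $\lambda\ge\max J$. A second train handles $\lambda\le\min J$ in the same way.

Similarly, a small change of the first two lags of $b$ gives a train $x$ with $P_x>P_a$ on $J$, for which $Q_x-Q_b$ passes from positive to negative strictly between $\mu_0$ and $\max J'$. Then $(a,b,x)$ traps all pairs with $\lambda\in J$ and $\mu\ge\max J'$. A fourth train handles $\lambda\in J$ and $\mu\le\min J'$.

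For $(\lambda,\mu)$ close enough to $(\lambda_0,\mu_0)$, the synapse $w(\lambda,\mu)$ labels $a,b,a^*$ with $R$ and these four trains with $F$. Choose $N$ distinct rates $\lambda_i\in J$ and $N$ distinct rates $\mu_j\in J'$ that are this close. The $N^2$ candidates $w_{ij}=w(\lambda_i,\mu_j)$ use at most $N$ values of each parameter.

To each train $z=z(\lambda,\mu)$ we assign an *exceptional set*. It consists of those $w_{ij}$ with $\lambda_i=\lambda$ that also satisfy $\mu_j=\mu$ if $K=5$, $\mu_j\le\mu$ if $z=z_+$, and $\mu_j\ge\mu$ if $z=z_-$. Every other $w_{ij}$ labels $z$ with $F$, by a strict inequality.

**Integer spike times.** In each $z(\lambda,\mu)$, shorten the last lag slightly and then lengthen the first lag by much less. This makes both trap inequalities strict at $(\lambda,\mu)$, and preserves the label $F$ outside the exceptional set. The inequalities remain strict on a closed neighborhood of $(\lambda,\mu)$, which we take to be common to $z_+$ and $z_-$ if $K=4$. Finitely many of these neighborhoods cover $J\times J'$. We keep only the corresponding trains, together with the seven trains above.

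Now replace all lags by nearby rationals, keeping equal lags equal, and define the thresholds from the new $a$ and $b$. All labels and traps persist. Apart from the equalities that define the thresholds, they rest on finitely many strict inequalities on compact sets. This includes the traps for unbounded ranges of rates: by Lemma 3.2(a) they follow from the signs at two points, and from the fact that the lags of the two modifications of $a$ exceed those of $a^*$. Finally, multiply all lags by a common denominator and divide all rates by it. This leaves $C$ and $vV$ unchanged, and puts all trains in a finite window $T$.

**The teacher.** Initially all $w_{ij}$ are live. In each round the teacher takes a triple that traps the learner's rates and discards the exceptional set of its third train, if it has one. It then presents the example with the largest error probability. By Lemma 4.2 this probability is at least $1/3$. All live candidates remain consistent, so the teacher can go on as long as one survives.

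For $K=5$, at most one candidate is discarded per round, which allows $N^2-1$ rounds. For $K=4$, let $n_i$ be the number of live candidates with rate $\lambda_i$. A round affects at most one $i$. By choosing between $z_+$ and $z_-$, the teacher keeps at least $(n_i-1)/2$ of these candidates. Hence $\sum_i\log_2(n_i+1)$ drops by at most 1 per round. It starts at $N\log_2(N+1)$, and is still positive after $\lfloor N\log_2N\rfloor$ rounds.

The matching upper bounds are Theorems 2.1 and 3.1. ■

**Remark 4.4** Only finitely many examples are used, and all prescribed failures hold by strict inequalities. We can therefore lower $\Theta_C$ and raise $\Theta_V$ slightly in all candidates, so that all prescribed releases hold strictly too. A surviving candidate then produces the prescribed patterns with probability tending to 1 for the logistic $\sigma$ as $\alpha,\beta\to\infty$. This is the hypothesis of the original convergence theorem. The same applies in the next section.

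## 5 Learning without a Finite Parameter Range

We now allow all real parameter values and bound the duration of the spike trains instead. Any algorithm that stays consistent with the past examples errs at most once per spike train. From 4 spikes on, no algorithm improves on this by more than a fixed power.

**Theorem 5.1** *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large $T$. We have $M_2^*(T),M_3^*(T)=\Theta(\log T)$, whereas $M_4^*(T)=\Omega(\sqrt T)$ and*

$$(eT/K)^{\gamma K}\le M_K^*(T)\le(eT/K)^K\qquad(4\le K\le T).$$

*In particular $M_T^*(T)=2^{\Theta(T)}$. The lower bounds for $K\ge4$ hold even if the learner uses the extended model with arbitrarily many internal variables.*

Rounding spike times to the grid disturbs the tangencies of Section 4. We repair them with pairs of earlier spikes, each of which corrects the error in value and slope left by the later ones. The procedure resembles digit expansions in a non-integer base, and approximation by power series with restricted coefficients [Güntürk, 2005].

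**Lemma 5.2** *Let $\tau$ be a sufficiently large integer, $L=\lceil\frac14\ln\tau\rceil$, and $m\ge0$. Using trains with $2m+4$ spikes within $(mL+4)\tau$ time steps, a teacher can force $\Omega(\tau^{1/2+m/16})$ expected mistakes from any learner in the extended model. The constants do not depend on $m$.*

*Proof.* Measure lags in units of $\tau$ steps and write $c=e^{-\lambda/\tau}$. Let $a$ be the train with lags $1,2,3$ and $jL+1,\,jL+2$ for $1\le j\le m$. Every other train $x$ will arise by shifting each lag by at most $r$, a small absolute constant. Its lags must be multiples of $1/\tau$. Put $D_x=P_x-P_a$.

For $\lambda\in[1,2]$, let $w(\lambda)$ be a deterministic synapse with this rate, $\Theta_C=1+P_a(\lambda)$ and $\Theta_V=1$. At every spike of $x$ before the last,

$$C-1\le e^{-\lambda(1-2r)}+e^{-\lambda(2-2r)}+O(e^{-L})<e^{-\lambda}+e^{-2\lambda}+e^{-3\lambda}\le P_a(\lambda),$$

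provided $r$ is small and $\tau$ is large. So $w(\lambda)$ fails on all these spikes, and releases on the last one exactly when $D_x(\lambda)\ge0$. All prescribed patterns will be $F\cdots F$ followed by a label.

As long as nothing has been released, all depression variables of the learner vanish. Its release probability at the last spike is then

$$q(x)=\psi_0\cdot\max_i\varphi_i\bigl(1+P_x(\lambda^{(i)})\bigr),$$

where $\psi_0$ does not depend on $x$. Let $\xi$ be a rate $\lambda^{(i)}$ that attains the maximum for $x=a$. If $D_x(\xi)\ge0$, then $q(x)\ge q(a)$. The learner therefore errs with probability at least $1/2$ either on $a$ with label $R$ or on $x$ with label $F$.

It thus suffices to find $n=\Omega(\tau^{1/2+m/16})$ candidates $w(\lambda_i)$ with the following property:

$$\text{for every }\xi>0\text{ some train }x\text{ has }D_x(\xi)\ge0,\text{ and }D_x(\lambda_i)<0\text{ for all but at most one }i.\tag{3}$$

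The teacher can then continue for $n-1$ rounds.

For $u\in\mathbb R^2$ or $u\in\mathbb R^3$, put $H_u(\lambda)=\sum_i\bigl(e^{-\lambda(i+u_i)}-e^{-\lambda i}\bigr)$. If the groups of lags are shifted by $u^0\in\mathbb R^3$ and $u^1,\dots,u^m\in\mathbb R^2$, then

$$D_x(\lambda)=\sum_{j=0}^me^{-\lambda jL}H_{u^j}(\lambda).$$

By Lemma 3.2(b), some $u\in(-r/2,r/2)^3$ has $H_u(1)=H_u'(1)=0$ and $H_u''(1)=-3\kappa<0$. Apply the implicit function theorem at this $u$, and also at $0\in\mathbb R^2$. We obtain absolute constants $\eta,\rho\in(0,1)$ with the following property. For every $\xi\in J=[1,1+\eta]$ and $|d_0|+|d_1|\le\rho$, the equations $H_u(\xi)=d_0$ and $H_u'(\xi)=d_1$ have

- (A) a solution $u\in(-r/2,r/2)^3$ with $H_u''\le-2\kappa$ on $J$;
- (B) a solution $u\in(-r/2,r/2)^2$.

Fix $\xi\in J$ and write $\|E\|=|E(\xi)|+|E'(\xi)|$. Rounding $u$ to multiples of $1/\tau$ changes $H_u$ by at most $A/\tau$ in this seminorm, where $A$ is an absolute constant. It changes $H_u''$ by $O(1/\tau)$ on $J$. Define $h>0$ by

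$$\kappa h^2=(1+mL)e^{-mL}A/\tau.$$

Since $(1+y)e^{-y}\le2e^{-y/2}$ and $e^{-L}\le\tau^{-1/4}$, we have $h=O(\tau^{-1/2-m/16})$.

Use (A) with $(d_0,d_1)=(\kappa h^2,0)$ and round the solution to get $u^0$. Then $E_0=H_{u^0}-\kappa h^2$ satisfies $\|E_0\|\le A/\tau$. Suppose that $\|E_{j-1}\|\le A/\tau$. Since $e^{2L}\le e^2\sqrt\tau$, for large $\tau$ we have

$$\|e^{\lambda L}E_{j-1}\|\le(1+L)e^{2L}A/\tau\le\rho.$$

Use (B) to cancel the value and slope of $e^{\lambda L}E_{j-1}$ at $\xi$, and round the solution to get $u^j$. Then $E_j=e^{\lambda L}E_{j-1}+H_{u^j}$ again satisfies $\|E_j\|\le A/\tau$.

The resulting train has $D_x-\kappa h^2=e^{-\lambda mL}E_m$, so $\|D_x-\kappa h^2\|\le\kappa h^2$. In particular,

$$0\le D_x(\xi)\le2\kappa h^2,\qquad|D_x'(\xi)|\le\kappa h^2.$$

The groups $j\ge1$ contribute $O(L^2e^{-L})$ to $D_x''$ on $J$, uniformly in $m$. Hence $D_x''\le-\kappa$ on $J$ for large $\tau$. By Taylor's theorem,

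$$D_x(\lambda)\le3\kappa h^2-\tfrac\kappa2(\lambda-\xi)^2<0\qquad\text{for }\lambda\in J,\ |\lambda-\xi|\ge3h.$$

Place $n\ge\eta/(18h)$ rates $\lambda_i$ at spacing $6h$ in the middle third of $J$. This proves (3) for $\xi\in J$.

For $\xi<1$, use Lemma 3.2(c) to shift only the first two lags of $a$, so that $D_x(1)>0>D_x(1+\eta/3)$. These two inequalities survive rounding when $\tau$ is large. By Lemma 3.2(a), $D_x$ is then positive on $(0,1]$ and negative at every $\lambda_i$. The case $\xi>1+\eta$ is symmetric. ■

*Proof of Theorem 5.1.* Taking $m=0$ and $\tau=\lfloor T/4\rfloor$ in Lemma 5.2 gives $\Omega(\sqrt T)$. For general $K$, fix a large constant $B$, assume $T\ge4B$, and put

$$k=\min(K,\lfloor T/B\rfloor),\qquad m=\lfloor(k-4)/2\rfloor,\qquad\tau=\lfloor\sqrt{T/k}\rfloor.$$

The trains of the lemma have at most $k$ spikes and fit into $(mL+4)\tau\le k\tau^2\le T$ steps. Since $\frac12+\frac m{16}\ge\frac k{32}+\frac{11}{32}$, the lemma gives at least $\tau^{k/32}$ mistakes when $B$ is large. Moreover $k\ge K/(2B)$ and $\tau\ge(eT/K)^{1/3}$. This proves the lower bound with $\gamma=1/(192B)$.

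The upper bound holds because there are at most $Z=(eT/K)^K$ spike trains.

For $K\le3$, we count the different ways in which deterministic synapses can respond. The functions in (1) are among at most $Z$ polynomials of degree less than $T$. Their crossings divide $(0,1)$ into at most $Z^2T+1$ points and intervals, on each of which their order is fixed. On each of these, a threshold yields at most $Z+1$ combinations of test outcomes. So for any $K\le T$, all responses are represented by a set $W$ of size

$$|W|\le\bigl((Z^2T+1)(Z+1)\bigr)^2=Z^{O(1)}.\tag{4}$$

For $K\le3$, Theorem 3.1 now gives $O(\log T)$ mistakes. The bisection argument in its proof, with $N=T-1$, gives $\Omega(\log T)$. ■

**Remark 5.3** A randomized learner that hides its parameters from the teacher, and also learns from correct responses, can achieve $O(\log|W|)$ expected mistakes [Maass, 1991]. But suppose that its state changes only after mistakes, as in the original convergence theorem. Then the bound $\Omega(N^2)$ and the bound of Lemma 5.2 hold even for a sequence of examples fixed in advance.

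Indeed, both proofs supply $n$ candidates and a finite list of examples, each of which contradicts at most one candidate. Every parameter setting errs with probability at least $1/3$ on some example in the list. If the list is presented cyclically, the learner almost surely makes infinitely many mistakes. The first $\lfloor n/2\rfloor$ of them contradict at most half of the candidates. So for some fixed candidate $w$, with probability at least $1/2$ none of them contradicts $w$. On this event, deleting from the sequence all examples that contradict $w$ leaves these mistakes unchanged.

**Remark 5.4** The exponential bound disappears if the learner has several synapses on the same axon, and takes a majority vote at each spike. Draw $O(\log Z)$ synapses at random from the live members of the set $W$ in (4). By Hoeffding's inequality and a union bound over all trains and spikes, some draw agrees with every response shared by at least $3/4$ of the live members. Each mistake then eliminates at least a quarter of them. Thus $O(T)$ synapses learn the behavior of any single synapse with $O(T)$ mistakes. This is an instance of the halving algorithm [Littlestone, 1988] with sparse majority votes [Hanneke et al., 2021].

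## 6 Conclusions

The Synapse Convergence Theorem holds for spike trains of every length, and for 5 or more spikes a simple memoryless rule is optimal in the worst case, up to a constant factor. The original restriction to 3 spikes nevertheless marks a real boundary. It is exactly the range in which the worst-case number of mistakes is polynomial in the number of bits of the parameters. Beyond it, learning within a window of $T$ steps can require exponentially many mistakes. As with the release pattern $RFRR$ in [Maass and Zador, 1997], additional internal variables do not remove the obstacle, but parallel synapses do.

Our lower bounds use candidates that operate very close to their thresholds. The optimal bounds under a margin assumption remain open, as does the exact exponent of $M_4^*(T)$.
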